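# Counterfactual Fund Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many funds are needed to offer a nearly optimal mean-variance portfolio under every treatment policy in a given class, with no restriction on the number of assets or their return distribution. Suppose that the treatment probability jumps from $q_-$ to $q_+$ at an unknown cutoff. We show that the worst-case number of funds at relative tolerance $\varepsilon$ is of exact order $\varepsilon^{-\pi/(\pi-2\vartheta)}$, where $\vartheta=\arcsin\sqrt{q_+}-\arcsin\sqrt{q_-}$, with or without short sales. For classes of pseudo-dimension $d$ with treatment probabilities in $[\eta,1-\eta]$, the worst-case number of long-only funds is $\varepsilon^{-\Theta(d/\sqrt\eta)}$. Finally, under such overlap, a bound independent of the number of assets exists at every tolerance if and only if the policy class has finite uniform covering numbers.

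## 1 Introduction

*Fund separation* is the property that a few portfolios can replace an entire market. In mean-variance theory with short sales, two funds serve every risk tolerance (Tobin 1958; Merton 1972), provided that investors agree on the distribution of returns.

Kim, Mishler and Zubizarreta (2022), hereafter KMZ, let that distribution depend on an intervention, such as an interest rate increase. They estimate the optimal portfolio under each of two fixed treatments. They also suggest, as a heuristic, that a manager who expects a more aggressive central bank could tilt the observational portfolio toward the portfolio for rising rates. This amounts to serving a whole family of policies with a few funds. In this work, we determine when that is possible and how many funds it takes.

### 1.1 Related Work

Classical separation theorems fix the return distribution and vary preferences (Cass and Stiglitz 1970; Ross 1978). So does the recent theorem of Framstad (2026) for elliptical returns under selection. In policy learning, the VC dimension controls the statistical cost of choosing a treatment rule (Kitagawa and Tetenov 2018; Athey and Wager 2021). We know of no earlier separation theorem across policies.

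The closest mathematical results concern the solution sets of parametric problems. Smooth one-parameter quadratic problems admit exponentially accurate reduced bases (Maday, Patera and Turinici 2002), and regular constrained problems admit short approximate solution paths (Giesen, Jaggi and Laue 2012). Cohen and DeVore (2016) transfer approximation rates from a compact set of coefficients to the set of solutions. Applied here, these methods would need the policy class to be compact in the supremum norm. This fails even for cutoff rules, any two of which are at distance $q_+-q_-$.

For differential equations, a moving discontinuity can be handled through higher integrability of the solution (Bonito, DeVore and Nochetto 2013). Our returns are only assumed to have two moments. The packing bound of Haussler (1995) covers a VC class in any one $L_2$ norm. Here the relevant norm is weighted by the optimal return, which itself changes with the policy.

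### 1.2 Contribution and Outline

Section 2 defines the number of funds. Section 3 finds its exact order for cutoff policies. Section 4 gives matching upper and lower exponents, up to absolute constants, for classes of finite pseudo-dimension. It also characterizes the classes that admit separation. Section 5 concludes, and all proofs are in the supplementary material.

## 2 Problem Formulation

A *market* is a distribution of $(X,Y^0,Y^1)$, where $X\in\mathcal X$ is a covariate and $Y^0,Y^1\in\mathbb R^k$ are square-integrable potential returns. A *policy* is a measurable map $q:\mathcal X\to[0,1]$. It assigns treatment with probability $q(X)$, independently of the potential returns given $X$.

Let $m^q$ and $\Sigma^q$ be the mean and covariance of the resulting return. Both are identified under consistency, no unmeasured confounding and positivity. For a risk tolerance $\lambda\ge0$, consider

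$$
\underset{w\in\mathcal S}{\text{minimize}}\quad U_q(w)=\tfrac12w^\top\Sigma^qw-\lambda w^\top m^q. \tag{$\mathsf P_q$}
$$

We use either $\mathcal S_{\rm long}=\{w:\mathbf 1^\top w=1,\ w\ge0\}$ or $\mathcal S_{\rm short}=\{w:\mathbf 1^\top w=1\}$. With $\mathcal S_{\rm long}$ and $q\equiv0$ or $q\equiv1$, this is the program of KMZ without a minimum-return constraint.

We consider problems in which the minimum is attained, which is automatic if $\mathcal S=\mathcal S_{\rm long}$ or $\lambda=0$. Fix a minimizer $w_q$ and put $V(q)=w_q^\top\Sigma^qw_q+\lambda^2$.

A collection of *funds* in $\mathbb R^k$ serves a policy class $\mathcal Q$ at tolerance $\varepsilon\in(0,1)$ if, for every $q\in\mathcal Q$, their linear span contains some $w\in\mathcal S$ with

$$
U_q(w)-U_q(w_q)\le\tfrac{\varepsilon}{2}V(q). \tag{1}
$$

For $\lambda=0$, this says that the variance of $w$ is at most $1+\varepsilon$ times the minimum.

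Let $N_{\rm long}(\mathcal Q,\varepsilon)$ and $N_{\rm short}(\mathcal Q,\varepsilon)$ denote the smallest number of funds that suffices, maximized over all $k$, all markets and all $\lambda$. The funds may be chosen with full knowledge of the market and of $\lambda$. A statement about $N$ applies to both numbers.

All our upper bounds hold for any convex $\mathcal S$ that does not depend on $q$. All our lower bounds use $\lambda=0$.

**Notation.** The subgraph of $q$ is $\{(x,r)\in\mathcal X\times[0,1]:r<q(x)\}$. The *pseudo-dimension* of $\mathcal Q$ is the VC dimension of its subgraphs. We write $e_j$ for the $j$th coordinate vector. The positive constants $c,C$ may change from line to line.

## 3 Cutoff Policies

Suppose that a central bank raises rates with probability $q_-$ when inflation is below a cutoff, and with probability $q_+$ otherwise. Investors agree on everything except the cutoff. For $0<q_-<q_+<1$, this gives the class

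$$
\mathcal C=\{q_t:t\in\mathbb R\},\qquad q_t(x)=q_-\mathbb 1(x<t)+q_+\mathbb 1(x\ge t).
$$

Linearizing $(\mathsf P_q)$ around one policy suggests that about $1/\varepsilon$ funds suffice, since that many cutoffs cover $\mathcal C$ to squared error $\varepsilon$ in any fixed $L_2$ norm. This prediction is wrong for every positive jump.

**Theorem 3.1.** *Let $\vartheta=\arcsin\sqrt{q_+}-\arcsin\sqrt{q_-}$. There are constants $c,C$, depending only on $q_-$ and $q_+$, such that for all $\varepsilon\in(0,1)$,*

$$
c\,\varepsilon^{-\pi/(\pi-2\vartheta)}\le N(\mathcal C,\varepsilon)\le C\,\varepsilon^{-\pi/(\pi-2\vartheta)}.
$$

The quantity $2\vartheta$ is the Fisher–Rao distance between the two Bernoulli treatment distributions. Some values of the exponent are as follows.

| $(q_-,q_+)$ | $(0.25,0.75)$ | $(0.1,0.9)$ | $(0.01,0.99)$ | $(\eta,1-\eta)$ |
|---|---|---|---|---|
| Exponent | $3/2$ | $2.44$ | $7.84$ | $\pi/(4\arcsin\sqrt\eta)$ |

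In the upper bound, each fund is the optimal portfolio for some cutoff, and each investor holds a single fund. The lower bound allows arbitrary funds in arbitrary combinations. In the worst case, therefore, mixing and short selling gain only a constant factor.

The extremal market shows why linearization fails. There, the risk of the optimal portfolio concentrates near the cutoff, where its return is of order $|x-t|^{-\vartheta/\pi}$. Moving the cutoff changes the treatment exactly where the portfolio is most exposed.

**Remark 1 (Deterministic cutoffs).** If $q_-=0$ and $q_+=1$, no finite bound exists. Take $X$ uniform on $(0,1)$, distinct $t_1,\dots,t_k\in(0,1)$ and independent random signs $\xi_j$. Set $Y_j^1=\xi_j\mathbb 1(X<t_j)$ and $Y_j^0=\xi_j\mathbb 1(X\ge t_j)$. Then $e_j$ is the only riskless portfolio under $q_{t_j}$, so $k$ funds are needed.

**Remark 2 (A related exponent).** In the symmetric case, the reciprocal of our exponent is $(4/\pi)\arctan\sqrt{\eta/(1-\eta)}$. This is also the sharp Hölder exponent of Piccinini and Spagnolo (1972) for isotropic elliptic equations in the plane. Our proof does not use their result.

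## 4 General Policy Classes

### 4.1 Classes of Finite Pseudo-dimension

The proof of Theorem 3.1 relies on the ordering of the cutoffs. Linear eligibility scores and decision trees have no such ordering, yet they too need only polynomially many funds.

Let $\mathcal C_{d,\eta}$ be the class in which each of $d$ subgroups has its own cutoff, with treatment probabilities $\eta$ and $1-\eta$. Its pseudo-dimension is $d$.

**Theorem 4.1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for $d\ge1$ and $0<\eta\le1/4$.*

*(i) If $\mathcal Q$ has pseudo-dimension at most $d$ and takes values in $[\eta,1-\eta]$, then*

$$
\log N(\mathcal Q,\varepsilon)\le C\frac{d}{\sqrt\eta}\log\frac1{\eta\varepsilon}.
$$

*(ii) For $\varepsilon\le\varepsilon_0$,*

$$
\log N_{\rm long}(\mathcal C_{d,\eta},\varepsilon)\ge c\frac{d}{\sqrt\eta}\log\frac1\varepsilon.
$$

For $\varepsilon\le\min(\eta,\varepsilon_0)$, the two bounds agree up to an absolute constant. Overlap therefore enters the exponent, where it multiplies the dimension.

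### 4.2 When Separation Is Possible

**Theorem 4.2.** *Let $\mathcal Q$ take values in $[\eta,1-\eta]$ for some $\eta>0$. The following are equivalent.*

*(a) $N_{\rm long}(\mathcal Q,\varepsilon)<\infty$ for every $\varepsilon$.*

*(b) $N_{\rm short}(\mathcal Q,\varepsilon)<\infty$ for every $\varepsilon$.*

*(c) For every $r>0$, the $r$-covering numbers of $\mathcal Q$ in $L_2(\mu)$ are bounded uniformly over probability measures $\mu$.*

Condition (c) is equivalent to finiteness of the fat-shattering dimension at every scale, the usual criterion for distribution-free learnability (Alon et al. 1997; Mendelson and Vershynin 2003). Under overlap, the policy classes that admit fund separation are thus exactly the learnable ones.

## 5 Discussion

Uncertainty about policy can be met with a number of funds that does not grow with the market. However, no fixed number achieves every tolerance, even when only one cutoff is unknown. A general guarantee for tilting among the observational and the two counterfactual portfolios must therefore restrict the market or accept a fixed loss.

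Our results concern population programs in the worst case, and $k$ funds always suffice for $k$ assets. We have not treated estimation of the funds, or constraints that change with the policy. We have also not determined the sharp constant in Theorem 4.1, or its sharp dependence on $d$ when short sales are allowed.

---

# SUPPLEMENTARY MATERIAL

## A Proofs

**Extra notation.** Let $\mathcal H$ be the Hilbert space of pairs $x=(x(0),x(1))$ of square-integrable random variables, with $\|x\|^2=\mathbb E\{x(0)^2+x(1)^2\}$. Products are taken pointwise. For a policy $q$, put

$$
h_q=(1-q(X),\,q(X)),\qquad \tau_q=w_q^\top m^q+\lambda,
$$

$$
x_q(a)=w_q^\top Y^a-\tau_q,\qquad y_q=h_qx_q.
$$

Then $V(q)=\langle x_q,y_q\rangle$. Define

$$
B=\sup_{q\in\mathcal Q}\|x_q\|^2,\qquad
\mathsf d(q,q')^2=\|x_q-x_{q'}\|^2+\|y_q-y_{q'}\|^2.
$$

### A.1 Reduction to a Packing Bound

**Lemma A.1.** *Let $\mathcal S$ be convex and let $\mathcal Q$ take values in $[\eta,1-\eta]$. Then $B<\infty$, and for $q,q'\in\mathcal Q$,*

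$$
\langle y_q,x_q-x_{q'}\rangle\le\lambda(\tau_q-\tau_{q'}), \tag{2}
$$

$$
\langle y_q-y_{q'},x_q-x_{q'}\rangle\le0. \tag{3}
$$

*Call a set of policies separated if $\mathsf d^2>\eta^3\varepsilon B/8$ for all distinct pairs. If every separated subset of $\mathcal Q$ has at most $M$ elements, then $M$ funds serve $\mathcal Q$ at tolerance $\varepsilon$.*

*Proof.* For $x(a)=w^\top Y^a-\tau$, let $J_q(w,\tau)=\frac12\langle h_qx,x\rangle-\lambda\tau$. Then $\min_\tau J_q(w,\tau)=U_q(w)-\lambda^2/2$, and $(w_q,\tau_q)$ minimizes $J_q$ over $\mathcal S\times\mathbb R$. Its first-order condition is (2). Adding the same inequality with $q$ and $q'$ exchanged gives (3).

Let $G\ge0$ be the slack in (2). The slacks of the two inequalities add up to $-\langle y_q-y_{q'},x_q-x_{q'}\rangle$, so $G\le\mathsf d(q,q')^2/2$. Expanding $J_q$ at its minimizer gives

$$
U_q(w_{q'})-U_q(w_q)\le G+\tfrac12\|x_q-x_{q'}\|^2\le\mathsf d(q,q')^2.
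$$

By (3), $\eta\|x_{q'}\|^2\le V(q)+V(q')\le2\|x_q\|\|x_{q'}\|$. Hence $B\le4\eta^{-2}\|x_q\|^2\le4\eta^{-3}V(q)$ for every $q$.

Take a maximal separated set. Every $q$ is within squared distance $\eta^3\varepsilon B/8\le\varepsilon V(q)/2$ of some member $q'$. Then $w_{q'}$ satisfies (1). ∎

When $B=0$, one fund suffices. We therefore assume $B>0$ in the upper bounds.

### A.2 Proof of Theorem 3.1: Upper Bound

Write $q_\pm=\sin^2\phi_\pm$ with $0<\phi_-<\phi_+<\pi/2$, and put

$$
\alpha=1-2\vartheta/\pi\in(0,1),\qquad \psi=\pi\alpha/2.
$$

Thus $\sin\psi=\cos\vartheta$. In Sections A.2 and A.3, constants depend only on $q_\pm$.

Expand $(1-z)^\alpha=1-\sum_{r\ge1}b_rz^r$. The coefficients satisfy $0<b_r\le Cr^{-1-\alpha}$ and $\sum_r b_r=1$. On $\ell_2(\mathbb Z)$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, define

$$
(Tf)_j=f_j-\sum_{r\ge1}b_rf_{j+r},\qquad(\nabla f)_j=f_{j+1}-f_j.
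$$

The next lemma bounds an angle between past and future, in the spirit of Helson and Szegő (1960). It retains a positive remainder at the critical constant.

**Lemma A.2.** *Let $u,v$ be finitely supported real sequences, with the support of $u$ strictly to the left of the support of $v$. Then*

$$
(u,Tu)+(v,Tv)+\frac{(u,Tv)}{\sin\psi}\ge c\,(|\nabla u|^2+|\nabla v|^2).
$$

*Proof.* Let $T_s$ and $T_a$ be the symmetric and antisymmetric parts of $T$. The support condition gives $(v,Tu)=0$, so $(u,T_sv)=(u,T_av)=(u,Tv)/2$. Therefore

$$
\frac{(u,Tv)}{\sin\psi}=2(u,Rv),\qquad R=\sin\psi\;T_s+\frac{\cos^2\psi}{\sin\psi}\,T_a.
$$

At frequency $\omega\in(0,2\pi)$, the symbol of $T$ is $(1-e^{i\omega})^\alpha=me^{-i\varphi}$, where $m=\{2\sin(\omega/2)\}^\alpha$ and $\varphi=\alpha(\pi-\omega)/2$. Thus $T_s$ has symbol $m\cos\varphi$. The symbol of $R$ has modulus $m\mu$, where

$$
\mu^2=\sin^2\psi\cos^2\varphi+\frac{\cos^4\psi}{\sin^2\psi}\sin^2\varphi.
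$$

Since $\psi-\varphi=\alpha\omega/2$ and $\psi+\varphi=\alpha(2\pi-\omega)/2$,

$$
\cos^2\varphi-\mu^2=\cot^2\psi\,\sin(\psi-\varphi)\sin(\psi+\varphi)\ge c\sin(\omega/2).
$$

As $\cos\varphi>0$, it follows that $m(\cos\varphi-\mu)\ge c\sin^2(\omega/2)$. By Parseval's identity, the left side of the claim is at least

$$
\frac1{2\pi}\int_0^{2\pi} m(\cos\varphi-\mu)\,(|\hat u|^2+|\hat v|^2)\,d\omega\ge c\,(|\nabla u|^2+|\nabla v|^2).\qquad∎
$$

Fix cutoffs $t_1<\dots<t_M$, and write $x_j,y_j,\tau_j$ for the quantities belonging to $q_{t_j}$. Set $x_j=y_j=0$ for $j\notin[M]=\{1,\dots,M\}$. Define

$$
p=\frac{\sin2\phi_-}{\sin2\phi_-+\sin2\phi_+},\qquad
\mathcal L=pT+(1-p)T^*,\qquad
\mathcal E=\sum_j\langle y_j,(\mathcal Lx)_j\rangle,
$$

where $\mathcal L$ acts on the index $j$. We bound $\mathcal E$ from both sides.

**i) Upper bound on $\mathcal E$.** Write $\mathcal L=I-P$, where $P$ is doubly stochastic on $\mathbb Z$. The total mass of $P$ from $[M]$ to its complement equals the total mass in the reverse direction. Both are

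$$
\Lambda=\sum_rb_r\min(r,M)\le CM^{1-\alpha}.
$$

Put $\ell_j=\lambda(\tau_j-\tau_1)$. By (2), $|\ell_j|\le B$. Applying (2) to pairs inside $[M]$, we get

$$
\mathcal E=\sum_{j\in[M]}\sum_{i\in\mathbb Z}P_{ji}\langle y_j,x_j-x_i\rangle
\le B\Lambda+\sum_{i,j\in[M]}P_{ji}(\ell_j-\ell_i).
$$

The last sum equals $\sum_{j\in[M]}\ell_j\sum_{i\notin[M]}(P_{ij}-P_{ji})$. Hence $\mathcal E\le3B\Lambda$.

**ii) Lower bound on $\mathcal E$.** Fix a sample point and an arm $a$, so that $x=(x_j)$ and $y=(y_j)$ are real sequences. The weight $h_{q_{t_j}}(a)$ takes one value $h_L$ when $t_j\le X$ and another value $h_R$ afterward. The pair $(h_L,h_R)$ is $(\sin^2\phi_+,\sin^2\phi_-)$ for $a=1$ and $(\cos^2\phi_+,\cos^2\phi_-)$ for $a=0$. In both cases, our choice of $p$ gives

$$
\frac{ph_L+(1-p)h_R}{\sqrt{h_Lh_R}}
=\frac{2\sin(\phi_++\phi_-)}{\sin2\phi_++\sin2\phi_-}
=\frac1{\cos\vartheta}=\frac1{\sin\psi}.
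$$

Let $u$ be $\sqrt{h_L}\,x$ restricted to the left indices, and let $v$ be $\sqrt{h_R}\,x$ restricted to the right indices. Since $(v,Tu)=0$,

$$
(y,\mathcal Lx)=(u,Tu)+(v,Tv)+(u,Tv)/\sin\psi.
$$

Both $x$ and $y$ are linear combinations of $u$ and $v$ with bounded coefficients. Lemma A.2 thus gives $(y,\mathcal Lx)\ge c(|\nabla x|^2+|\nabla y|^2)$.

Sum over the arms, take expectations and combine with i). This yields

$$
\sum_{j<M}\mathsf d(q_{t_j},q_{t_{j+1}})^2\le CBM^{1-\alpha}.
$$

For a separated set, $(M-1)\varepsilon\le CM^{1-\alpha}$, so $M\le C\varepsilon^{-1/\alpha}$. Lemma A.1, with $\eta=\min(q_-,1-q_+)$, completes the upper bound. ∎

### A.3 Proof of Theorem 3.1: Lower Bound

We build a market in which each asset is optimal for one cutoff. The returns come from the power functions that solve a Riemann–Hilbert problem with piecewise constant data (Muskhelishvili 1953).

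**i) The market.** Let $\beta=\vartheta/\pi<1/2$, and let $X$ be uniform on $(0,2\pi)$. For $j\in[k]$, put $t_j=1+j/k$ and $\delta_j=\beta(t_j-\pi)/2$, so that $|\delta_j|<\pi/4$. Using principal branches, define

$$
\Phi_j(x)=e^{i(\phi_-+\beta t_j/2)}(1-z)^\beta(1-e^{it_j}z)^{-\beta},\qquad z=e^{-ix}.
$$

Since $\arg(1-e^{-ix})=(\pi-x)/2$ on $(0,2\pi)$,

$$
|\Phi_j(x)|=\left|\frac{\sin(x/2)}{\sin\{(x-t_j)/2\}}\right|^\beta,\qquad
\arg\Phi_j(x)=\begin{cases}\phi_+,&x<t_j,\\ \phi_-,&x>t_j.\end{cases} \tag{4}
$$

Let $s_0=\cos\phi_+\cos\phi_-$ and $s_1=\sin\phi_+\sin\phi_-$. Take random signs $\xi,\xi'$, independent of each other and of $X$, and set

$$
Y_j^0=\frac{\xi s_0^{-1/2}\operatorname{Re}\Phi_j(X)+\xi'\sin\delta_j}{\cos\delta_j},\qquad
Y_j^1=\frac{\xi s_1^{-1/2}\operatorname{Im}\Phi_j(X)+\xi'\sin\delta_j}{\cos\delta_j}.
$$

These returns are square integrable and have mean zero under every policy.

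**ii) The optimal portfolios.** Let $q=q_{t_j}$. Checking each side of $t_j$ in (4) shows that

$$
\frac{1-q}{s_0}\operatorname{Re}\Phi_j-i\,\frac q{s_1}\operatorname{Im}\Phi_j=e^{-i(\phi_++\phi_-)}\Phi_j.
$$

Consequently,

$$
\cos\delta_j\cos\delta_l\;\Sigma^q_{jl}
=\operatorname{Re}\{e^{-i(\phi_++\phi_-)}\mathbb E(\Phi_j\Phi_l)\}+\sin\delta_j\sin\delta_l.
$$

As functions of $z$, the $\Phi_j$ lie in the Hardy space $H^2$. Hence $\mathbb E(\Phi_j\Phi_l)$ is the value of the product at $z=0$, and the first term on the right is $\cos(\delta_j+\delta_l)$. Thus $\Sigma^q_{jl}=1$ for all $l$. Whenever $\mathbf 1^\top w=1$, it follows that

$$
w^\top\Sigma^qw=1+(w-e_j)^\top\Sigma^q(w-e_j). \tag{5}
$$

So $e_j$ is optimal under $q_{t_j}$ for both constraint sets, with variance one.

**iii) The smallest eigenvalue.** Let $F_l=\operatorname{Re}\Phi_l/\cos\delta_l$. On $[1,3]$, on either side of $t_l$, (4) expresses $F_l$ as $|x-t_l|^{-\beta}$ times a smooth factor. This factor lies in $[c,C]$, and its derivative is bounded by $C$.

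Let $\ell=\gamma/k$, where $\gamma\le1/4$ is a constant to be chosen. The functions

$$
H_j=(2\ell)^{-1/2}\{\mathbb 1_{(t_j,\,t_j+\ell)}-\mathbb 1_{(t_j+\ell,\,t_j+2\ell)}\}
$$

are orthonormal in $L_2(dx)$. Put $K_{jl}=\int H_jF_l\,dx$. We have

$$
\int H_j(x)|x-t_j|^{-\beta}dx=\frac{2-2^{1-\beta}}{\sqrt2\,(1-\beta)}\,\ell^{1/2-\beta},
$$

and so $K_{jj}\ge(c-C\gamma)\ell^{1/2-\beta}$.

For $l\ne j$, we have $|F_l'|\le C|t_j-t_l|^{-1-\beta}$ on the support of $H_j$. Since $H_j$ integrates to zero,

$$
|K_{jl}|\le C\ell^{3/2}|t_j-t_l|^{-1-\beta}=C\gamma^{1+\beta}\ell^{1/2-\beta}|j-l|^{-1-\beta}.
$$

Summing over rows and columns shows that the off-diagonal part of $K$ has operator norm at most $C\gamma^{1+\beta}\ell^{1/2-\beta}$. For a small enough fixed $\gamma$, the smallest singular value of $K$ is therefore at least $ck^{-\alpha/2}$. Bessel's inequality now gives, for all $q\in\mathcal C$ and $v\in\mathbb R^k$,

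$$
v^\top\Sigma^qv\ge c\int\Big(\sum_lv_lF_l\Big)^2dx\ge c|Kv|^2\ge ck^{-\alpha}|v|^2. \tag{6}
$$

**iv) Conclusion.** Suppose that $n$ funds suffice in every market, and take $k=2n$. Their span $F$ satisfies $\sum_j\operatorname{dist}(e_j,F)^2=k-\dim F\ge k/2$. So some $e_j$ has squared distance at least $1/2$ from $F$. By (5) and (6), $\varepsilon\ge cn^{-\alpha}$. Since $1/\alpha=\pi/(\pi-2\vartheta)$, the theorem follows. ∎

### A.4 Proof of Theorem 4.1(i)

Fix a finite separated set $\mathcal Q_0$ of size $M$. We draw a policy uniformly from $\mathcal Q_0$ and reveal it in rounds. Lemma A.3 limits the number of possible histories. Lemma A.4 shows that the history quickly determines the optimal return. Constants are now absolute, and $\mathsf E$ denotes expectation over the drawn policy.

**A change of variables.** Following Minty's (1962) parametrization of monotone relations, put

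$$
u_q=x_q+\frac{y_q}{\sqrt\eta},\qquad
v_q=x_q-\frac{y_q}{\sqrt\eta}=g_qu_q,\qquad
g_q=\frac{\sqrt\eta-h_q}{\sqrt\eta+h_q}.
$$

Then $|g_q|\le\rho:=(1-\sqrt\eta)/(1+\sqrt\eta)$, and $1-\rho^2\ge\sqrt\eta$. Also $\|u_q\|^2\le4B/\eta$. By (3),

$$
\|u_q-u_{q'}\|\le\|v_q-v_{q'}\|,\qquad \mathsf d(q,q')\le\|v_q-v_{q'}\|. \tag{7}
$$

**Test points.** We use the following form of the net theorem (Haussler and Welzl 1987; Blumer et al. 1989). Given a probability measure, $r\in(0,1)$ and a finite family of measurable sets of VC dimension at most $D$, there are at most $C(D/r)\log(2/r)$ points that meet every member of measure greater than $r$. We apply it to symmetric differences of subgraphs, which have VC dimension at most $10d$ by the Sauer–Shelah lemma.

For each arm $a$, the value $g_q(a)$ is a monotone function of $q(X)\in[\eta,1-\eta]$. Let $\nu_a$ be the variation measure of this function, which has mass at most $2$. For $z\in\mathcal H$, define a measure on $\mathcal X\times[0,1]$ by

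$$
\nu_z(D)=\sum_a\mathbb E\big[z(a)^2\,\nu_a\{r:(X,r)\in D\}\big].
$$

Its mass is at most $2\|z\|^2$. If $D$ is the symmetric difference of the subgraphs of $q$ and $q'$, then $\|(g_q-g_{q'})z\|^2\le2\nu_z(D)$.

Apply the net theorem to the normalization of $\nu_z$, at level $4^{-j}$ for $j\ge1$. We obtain a set $S_j(z)$ of at most $C_0d\,8^j$ points such that

$$
\|(g_q-g_{q'})z\|\le2^{1-j}\|z\| \tag{8}
$$

whenever the subgraphs of $q,q'\in\mathcal Q_0$ agree on $S_j(z)$. We take $S_j(0)=\emptyset$. For $j=0$, (8) holds without any condition.

**The rounds.** We drop the subscript $q$ for the random policy and define partitions $\mathcal F_t$ of $\mathcal Q_0$ recursively. Let $\mathcal F_0$ be trivial. Given $\mathcal F_t$, put

$$
\bar u_t=\mathsf E(u\mid\mathcal F_t),\qquad z_t=\bar u_t-\bar u_{t-1},\qquad \bar g_t=\mathsf E(g\mid\mathcal F_t),
$$

where $\bar u_{-1}=0$. Obtain $\mathcal F_{t+1}$ by splitting each cell according to the trace of the subgraph on $\bigcup_{s\le t}S_{t+1-s}(z_s)$. Averaging (8) over a cell gives

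$$
\|(g-\bar g_t)z_s\|\le2^{1-(t-s)}\|z_s\|,\qquad s\le t. \tag{9}
$$

A direct use of the Sauer–Shelah lemma in each round would bound the number of cells only by $e^{Cdt^2}$. To do better, we use the fact that large test sets are fixed long before they are examined. The argument is a weighted version of Pajor's (1985) count of shattered sets.

**Lemma A.3.** *The number $n_t$ of cells of $\mathcal F_t$ is at most $e^{Cd(t+1)}$.*

*Proof.* On a cell $\mathcal A$ of $\mathcal F_t$, the vectors $z_0,\dots,z_t$ are constant. A *pending test* is a triple $(e,s,j)$ with $e\in S_j(z_s)$ and $s\le t<s+j$. Give it weight $16^{-(s+j-t)}$.

Call a finite set of pending tests *shattered* if its points are distinct and are shattered by the subgraphs of the policies in $\mathcal A$. Its weight is the product of the weights of its tests. Let $W(\mathcal A)$ be the total weight of all shattered sets. The empty set gives $W(\mathcal A)\ge1$.

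The tests with $s=t$ have total weight at most $\sum_{j\ge1}C_0d\,8^j16^{-j}=C_0d$. In particular, $W(\mathcal Q_0)\le e^{C_0d}$ at time zero. We pass from $t$ to $t+1$ in three steps.

1. Multiply the weight of every test by $16$. Shattered sets have at most $d$ elements, so $W$ grows by a factor of at most $16^d$. The tests now due, those with $s+j=t+1$, have weight one.

2. Take the due tests one at a time, splitting the cell by the outcome and deleting the test. A set shattered by one part was shattered before the split. If both parts shatter it, then its union with the deleted test was also shattered, and had the same weight. The sum of $W$ over nonempty cells therefore does not increase.

3. In each new cell, add the tests with $s=t+1$. Subsets of shattered sets are shattered, so $W$ grows by a factor of at most $\prod(1+\text{weight})\le e^{C_0d}$.

Thus $n_t\le\sum_{\mathcal A}W(\mathcal A)\le e^{C_0d}(16e^{C_0})^{dt}$. ∎

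**Lemma A.4.** *Let $\zeta_t^2=\mathsf E\|v-\mathsf E(v\mid\mathcal F_t)\|^2$ and $\omega=1+\sqrt\eta/360$. Then $\zeta_t^2\le300\,\omega^{-t}B/\eta$.*

*Proof.* Put $\sigma_t^2=\mathsf E\|u-\bar u_t\|^2$ and $D_s^2=\mathsf E\|z_s\|^2$. A conditional variance is half the mean squared distance between two conditionally independent draws. Hence (7) gives

$$
\sigma_t^2\le\zeta_t^2\le\mathsf E\|gu-\bar g_t\bar u_t\|^2
=\mathsf E\|g(u-\bar u_t)+(g-\bar g_t)\bar u_t\|^2. \tag{10}
$$

Since $\mathcal Q_0$ is finite, the partitions are eventually constant. From then on, $(g-\bar g_t)\bar u_t$ does not depend on $t$, so it vanishes by (9). Then (10) reads $\sigma_t^2\le\rho^2\sigma_t^2$, which forces $\sigma_t=0$. Consequently $u=\sum_sz_s$ is a finite orthogonal sum, and $\sigma_t^2=\sum_{r>t}D_r^2$ for every $t$.

Define

$$
E_t^-=\sum_{s\le t}2^{s-t}D_s,\qquad E_t^+=\sum_{r>t}2^{t-r}D_r.
$$

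Expand the last square in (10). The first square term is at most $\rho^2\sigma_t^2$. By (9), the second is at most $4(E_t^-)^2$. The cross term is

$$
2\sum_{r>t}\mathsf E\langle z_r,\;g(g-\bar g_t)\bar u_t\rangle.
$$

In the $r$th summand we may subtract $\bar g_{r-1}(\bar g_{r-1}-\bar g_t)\bar u_t$ from the second argument, because it is $\mathcal F_{r-1}$-measurable. The difference is bounded pointwise by $3|(g-\bar g_{r-1})\bar u_t|$. By (9), its root mean squared norm is at most $12\cdot2^{t-r}E_t^-$. The cross term is therefore at most $24E_t^-E_t^+$. By the Cauchy–Schwarz inequality,

$$
\sigma_t^2\le\zeta_t^2\le\rho^2\sigma_t^2+12(E_t^-+E_t^+)^2
\le\rho^2\sigma_t^2+36\sum_s2^{-|s-t|}D_s^2. \tag{11}
$$

Let $Z=\sum_s\omega^sD_s^2$, which is finite. We have

$$
\sum_{t\ge0}\omega^t\sigma_t^2=\frac{Z-\mathsf E\|u\|^2}{\omega-1},\qquad
\sum_{t\ge0}\omega^t2^{-|s-t|}\le5\omega^s.
$$

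Multiply (11) by $\omega^t$, sum over $t$ and use $1-\rho^2\ge\sqrt\eta$. This gives $360(Z-\mathsf E\|u\|^2)\le180Z$, so $Z\le2\mathsf E\|u\|^2\le8B/\eta$.

Finally, $\omega^t\sigma_t^2\le Z$ and $\omega^t2^{-|s-t|}\le\omega^s$. Thus (11) gives $\omega^t\zeta_t^2\le37Z\le300B/\eta$. ∎

Two conditionally independent draws given $\mathcal F_t$ coincide with probability $n_t/M$. By separation and (7),

$$
\zeta_t^2\ge\frac{\eta^3\varepsilon B}{16}\Big(1-\frac{n_t}M\Big).
$$

By Lemma A.4, $\zeta_t^2\le\eta^3\varepsilon B/32$ at $t=\lceil C\eta^{-1/2}\log\{1/(\eta\varepsilon)\}\rceil$. At that time $M\le2n_t$. Lemmas A.3 and A.1 complete the proof. ∎

### A.5 Proof of Theorem 4.1(ii)

Put

$$
\kappa=\frac{1-\eta}\eta,\qquad
\theta=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad
b=\frac\theta{1-\theta}=\frac{\kappa^{1/2}+\kappa^{-1/2}-2}4.
$$

**i) One subgroup.** Let $X$ be uniform on $\{1,\dots,2^L-1\}$, and consider the $2^L$ cutoffs $t\in\{\frac12,\frac32,\dots,2^L-\frac12\}$. Binary search for $t$ visits $L$ values of $X$.

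Define the return of asset $t$ as follows. At the $s$th visited value, it is $\theta^{s/2}$ in the arm that has probability $\eta$ under $q_t$, and $\kappa^{-1/2}\theta^{s/2}$ in the other arm. At unvisited values it is zero. Multiply all returns by a common independent random sign.

Measure covariances under $q_t$ in units of $\eta/(2^L-1)$. Asset $t$ has variance $v=2\sum_{s=1}^L\theta^s\le2b$.

Suppose that the searches for $t$ and $t'$ part at step $s$. At earlier steps the two assets have the same returns. At step $s$ their arms are exchanged, and afterward their supports are disjoint. Their covariance therefore exceeds $v$ by

$$
\theta^s(\kappa^{1/2}+\kappa^{-1/2}-2)-2\sum_{r=s+1}^L\theta^r\ge2b\theta^s\ge\theta^Lv.
$$

**ii) Several subgroups.** Take $d$ equally likely subgroups. Choose cutoff vectors greedily so that any two differ in at least $d/2$ coordinates. Each choice excludes at most $2^d2^{Ld/2}$ vectors, so we obtain $k\ge2^{d(L/2-1)}$ of them. Give each vector one asset, using the construction in i) within every subgroup.

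Under the $j$th policy, $\Sigma_{jl}\ge(1+\theta^L/2)\Sigma_{jj}$ for all $l\ne j$. For $w\in\mathcal S_{\rm long}$, the Cauchy–Schwarz inequality gives

$$
\frac{w^\top\Sigma w}{\Sigma_{jj}}\ge\Big(\frac{e_j^\top\Sigma w}{\Sigma_{jj}}\Big)^2\ge1+(1-w_j)\theta^L.
$$

Hence $e_j$ is optimal. If $\varepsilon<\theta^L/2$, any portfolio that satisfies (1) for this policy has $w_j>1/2$.

Choosing one such portfolio for each $j$ produces a strictly diagonally dominant $k\times k$ matrix. It has rank $k$, so at least $k$ funds are needed.

Take the largest $L$ with $\theta^L>2\varepsilon$. For $\eta\le1/4$, we have $\log(1/\theta)=4\operatorname{artanh}(\kappa^{-1/2})\le C\sqrt\eta$. If $\varepsilon_0$ is small enough, then $L\ge4$ and $L\ge c\eta^{-1/2}\log(1/\varepsilon)$. Thus $\log k\ge(dL/4)\log2$ has the required order. ∎

### A.6 Proof of Theorem 4.2

**(c) implies (a) and (b).** We may assume $\eta\le1/4$. In Section A.4, $g_q(a)$ is a Lipschitz function of $q(X)$, with a constant that depends only on $\eta$.

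For $z\ne0$, apply (c) to the law of $X$ reweighted by $z(0)^2+z(1)^2$. This partitions $\mathcal Q$ into at most $K_j$ sets within which (8) holds. The number $K_j$ depends on neither $z$ nor the market.

Use these partitions in place of the traces on $S_j(z)$. Lemma A.4 is unchanged, and $n_t\le\prod_{r\le t}\prod_{j\le r}K_j$. The final step of Section A.4 then bounds the size of separated sets uniformly over markets.

**Either (a) or (b) implies (c).** Fix $\mu$, and let $q_1,\dots,q_k\in\mathcal Q$ have pairwise distances greater than $2\sqrt\varepsilon$ in $L_2(\mu)$. Take $X\sim\mu$ and an independent random sign $\xi$, and set

$$
Y_j^1=\xi\{1-q_j(X)\},\qquad Y_j^0=\xi q_j(X).
$$

If $\mathbf 1^\top w=1$, then

$$
w^\top\Sigma^qw=\int q(1-q)\,d\mu+\Big\|q-\sum_jw_jq_j\Big\|_{L_2(\mu)}^2.
$$

So $e_j$ is optimal under $q_j$ for both constraint sets, with variance at most $1/4$.

If $n$ funds suffice, every $q_j$ lies within $\sqrt\varepsilon/2$ of a common subspace of $L_2(\mu)$ of dimension at most $n$. The projections of the $q_j$ onto that subspace lie in its unit ball and have pairwise distances greater than $\sqrt\varepsilon$. Comparing volumes gives $k\le(1+2/\sqrt\varepsilon)^n$. This bound is uniform in $\mu$, which proves (c). ∎
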